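\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\def\eps{\varepsilon}
\def\p{\varphi}
\def\F{\mathcal{F}}
\def\W{\mathcal{W}}
\def\K{\mathcal{K}}
\def\Q{\mathcal{Q}}
\newcommand{\rung}[2]{\langle #1,\,#2\rangle}
\newcommand{\claim}[1]{\textit{\textbf{Claim #1:}}}
\newcommand{\stage}[1]{\textbf{\textsc{#1.}}}
\newtheorem{thm}{Theorem}
\title{Policy Iteration can take $(n!)^{1-o(1)}$ iterations\\
to optimize PageRank on weighted graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In PageRank Optimization, each free edge of a graph may be switched on or off independently of the others. In a Stochastic Shortest Path problem, the choices at a node exclude each other. Hollanders, Delvenne and Jungers suggested that this exclusivity is what makes Policy Iteration (PI) slow. In this paper, we show that the comparison goes the other way for weighted graphs without zapping, when size is measured by the number $n$ of nodes.

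We build graphs with unit costs and exponentially unbalanced weights on which the edge-by-edge version of PI takes $(n!)^{1-o(1)}$ iterations. In contrast, PI takes fewer than $4^n$ iterations, whatever the weights and costs, when every controlled node keeps exactly one outgoing edge. Our lower bound has the optimal exponent: with $f\le n^2$ free edges, the worst case on weighted graphs is $(f/n)^{(1+o(1))n}$ iterations as $f/n\to\infty$.
\end{abstract}

\section*{Introduction}

The \textit{PageRank} of a node is the frequency at which a random walk on the graph visits it \cite{BP98}. In \textit{PageRank Optimization} (PRO), one controls a set of $f$ \textit{free edges} and looks for the subset of them that gives the largest PageRank to a target node. The problem models a webmaster who chooses his links, or a graph in which some links are uncertain \cite{CJB14,FABG13}. Cs\'aji et al.\ \cite{CJB14} cast it as a Stochastic Shortest Path problem (SSP), so that linear programming solves it in polynomial time. They also adapted Howard's \textit{Policy Iteration} (PI) \cite{How60} to it, under the name \textit{PageRank Iteration} (PRI).

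Hollanders, Delvenne and Jungers \cite{HDJ11} observed that PRI is very fast in experiments. They proved polynomial bounds when the walk restarts with a fixed probability (\textit{zapping}) and when the free edges leave a single node. They also introduced a generalized problem with weights, costs and \textit{exclusivity constraints}, and showed that it is equivalent to SSP. They singled out exclusivity as the feature most likely to make SSP harder than PRO.

Let us recall what is known about PI. The bound of Mansour and Singh \cite{MS99} gives $O(2^f/f)$ iterations for PRI. On Markov Decision Processes (MDPs) with a fixed discount factor, PI is strongly polynomial \cite{Ye11,HMZ13}. Without that assumption, Fearnley \cite{Fea10}, building on Friedmann \cite{Fri09}, proved an exponential lower bound. Exponential bounds were then obtained for discounted MDPs \cite{HDJ12b}, for a close variation of PRO \cite{HDJ12a}, and recently by Zhong and Ye \cite{ZY26} for deterministic MDPs with two actions per state. Ashutosh et al.\ \cite{ACD20} obtained $\Omega(k^{n/2})$ iterations with $n$ states and $k$ actions, for a switching rule designed for that purpose. To our knowledge, no published lower bound for the greedy rule exceeds $2^{O(n)}$.

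In this work, we determine the worst case of PRI on weighted graphs with $n$ nodes, unit costs, no zapping and no exclusivity constraints. If $\rho=f/n$ lies between a suitable constant and $n$, we show that the worst-case number of iterations lies between
\[
\bigl(\rho/(\log\rho)^{O(1)}\bigr)^n\qquad\text{and}\qquad(1+2\rho)^n .
\]
For dense graphs, this is $(n!)^{1+o(1)}$. When all choices are exclusive, the worst case is below $4^n$. So, for a given number of nodes, independent switches can be much worse for PI than exclusive ones. The weights are essential to our construction, and we claim no lower bound for unweighted graphs.

The upper bounds follow from a short counting argument, and the main contribution is the lower bound. It rests on a counter in a large base $m$ that spends only $1+o(1)$ nodes per digit. A digit therefore cannot own the nodes that represent its $m$ values. These nodes, the table that performs the subtraction and the clock are all shared between many digits. The idea of making PI carry out a computation while the data move between copies of a register appears in Fearnley and Savani \cite{FS18} and in \cite{ZY26}. Two full copies would halve our exponent, so we use many short registers, of which only one is spare.

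The paper has five sections. Section 1 defines the problems and Section 2 proves the upper bounds. In Section 3, we show that PRI can be made to follow priority lists. In Section 4, we use such lists to build the counter. Section 5 chooses its parameters.

\section{Definitions}

We work in the Generalized PageRank Optimization framework of \cite{HDJ11}, and we distinguish instances according to the kind of choices that they offer.

\textbf{Weighted PageRank Optimization.}
We are given a digraph with $n$ nodes and without loops or parallel edges, a target node $v$ and a set $\F$ of $f$ free edges. The other edges are \textit{fixed}. Each edge $(i,j)$ has a weight $\W_{i,j}>0$ and a real cost $\K_{i,j}$. A \textit{policy} is a set $\mu\subseteq\F$, and an edge is \textit{active} if it is fixed or belongs to $\mu$. The walk leaves a node along an active edge, chosen with probability proportional to its weight.

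We split $v$ into a node $v_s$ that keeps the outgoing edges and an absorbing node $v_t$ that keeps the incoming ones. We assume that every policy is \textit{proper}, meaning that $v_t$ can be reached from every node. Let $\p^\mu_i$ be the expected cost from $i$ to $v_t$. For a vector $\p$ with $\p_{v_t}=0$, the \textit{gain} of the edge $(i,j)$ is $\p_i-\p_j-\K_{i,j}$. Then $\p^\mu$ is the unique solution of
\begin{equation}\label{eval}
G_i(\mu,\p):=\sum_{j:\,(i,j)\text{ active}}\W_{i,j}\,(\p_i-\p_j-\K_{i,j})=0\qquad(i\ne v_t).
\end{equation}
A policy is \textit{optimal} if it minimizes all entries of $\p^\mu$.

An instance has \textit{independent choices} if every node has a fixed outgoing edge and every subset of $\F$ is allowed. If moreover all costs equal $1$, we call it a \textit{weighted PRO} instance. The PageRank of $v$ is then $1/\p^\mu_{v_s}$.

\textbf{PageRank Iteration.}
On an instance with independent choices, PRI starts from a policy $\mu_0$ and computes
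\[
\mu_{t+1}=\{(i,j)\in\F:\ \p^{\mu_t}_i\ge\p^{\mu_t}_j+\K_{i,j}\}.
\]
With unit costs, this is Algorithm 1 of \cite{HDJ11}. The \textit{number of iterations} is the least $T$ for which $\mu_T$ is optimal. We write $I(n,f)$ for its maximum over all initial policies and all weighted PRO instances with at most $n$ nodes and at most $f$ free edges.

\textbf{Exclusive choices.}
An instance has \textit{exclusive choices} if each node with free outgoing edges has no fixed outgoing edge and must activate exactly one of its free edges. The weights of the free edges then play no role, and we set them to $1$. Here PI activates at each such node an edge of largest gain, with ties broken arbitrarily. Iterations are counted as above. This model covers both uses of exclusivity in \cite{HDJ11}: pairs of exclusive edges, and nodes whose outgoing edges are all free.

\section{Comparison between independent and exclusive choices}

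In this section, we bound the number of iterations by counting degree sequences. The underlying fact is familiar from the description of the vertices of Minkowski sums of simplices (see e.g.\ \cite{Pos09}).

\begin{thm}\label{upper}
Consider an instance with $n$ nodes, $f$ free edges and arbitrary weights and costs. If its choices are independent, PRI takes at most $(1+2f/n)^n$ iterations. If its choices are exclusive, PI takes fewer than $4^n$ iterations.
\end{thm}

\begin{proof}
Let $\Gamma(\mu,\p)$ be the unweighted sum of the gains of the edges of $\mu$. Both algorithms choose a policy $\mu_{t+1}$ that maximizes $\Gamma(\cdot,\p^{\mu_t})$ among the allowed policies.

\claim{1} \textit{If $\nu$ maximizes $\Gamma(\cdot,\p^\mu)$, then $\p^\nu\le\p^\mu$. If equality holds, $\mu$ is optimal.}
In both models, such a $\nu$ also maximizes each $G_i(\cdot,\p^\mu)$. Hence $G(\nu,\p^\mu)\ge G(\mu,\p^\mu)=0$. For every policy $\nu'$, we have
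\[
G(\nu',\p)=\Delta^{\nu'}(\mathrm{Id}-\Q^{\nu'})(\p-\p^{\nu'}),
\]
where $\Delta^{\nu'}$ is the diagonal matrix of total active weights and $\Q^{\nu'}$ is the transition matrix without $v_t$. Since $(\mathrm{Id}-\Q^{\nu'})^{-1}\ge0$, we get $\p^\nu\le\p^\mu$. In case of equality, $G(\nu',\p^\mu)\le G(\nu,\p^\mu)=0$ for every $\nu'$, and so $\p^{\nu'}\ge\p^\mu$.

For $i\ne v_t$, let $s_i(\mu)$ be the number of edges of $\mu$ that leave $i$ minus the number that enter $i$.

\claim{2} \textit{If the algorithm takes $T$ iterations, the vectors $s(\mu_1),\dots,s(\mu_T)$ are distinct.}
We have $\Gamma(\mu,\p)=s(\mu)\cdot\p-\sum_{(i,j)\in\mu}\K_{i,j}$. Suppose that $s(\mu_a)=s(\mu_b)$ with $1\le a<b\le T$. Then $\Gamma(\mu_a,\p)-\Gamma(\mu_b,\p)$ does not depend on $\p$, and it is non-negative at $\p^{\mu_{a-1}}$. So $\mu_a$ also maximizes $\Gamma(\cdot,\p^{\mu_{b-1}})$. By Claim 1, $\p^{\mu_a}\le\p^{\mu_{b-1}}\le\p^{\mu_a}$ and $\mu_{b-1}$ is optimal, a contradiction.

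It remains to count these vectors. If $f_i$ free edges are incident to $i$, then $s_i$ takes at most $f_i+1$ values. As $\sum_i f_i\le 2f$, there are at most $\prod_i(f_i+1)\le(1+2f/n)^n$ vectors. With exclusive choices at $k\le n$ nodes, the out-degrees are fixed and the in-degrees distribute $k$ edges among $n$ possible endpoints. This leaves at most $\binom{n+k-1}{k}<4^n$ vectors.
\end{proof}

\section{Applying Policy Iteration to ranked choices}

When the weights are very unbalanced, a node essentially follows its heaviest active edge. PRI then moves the node to its heaviest improving edge, even if a lighter one would be much better. We now make this precise.

\textbf{Ranked systems.}
A \textit{ranked system} has finitely many \textit{units} $i$, each with a variable $x_i$. An \textit{option} is an affine function $A(x)=\sum_j\lambda_jx_j+c$ with rational coefficients, where $\lambda_j\ge0$, $\sum_j\lambda_j\le1$ and $c$ has any sign. Each unit $i$ has a list $A_0,A_1,\dots$ of options, in which $A_r$ has \textit{rank} $r$. The option $A_0$ is the \textit{default} of $i$, and it must not involve $x_i$. The other options are \textit{free}. A free option may be shared by several lists.

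\textbf{Runs.}
Given points $x^t$, we say that an option $A$ of unit $i$ is \textit{good} at time $t$ if $A(x^t)<x_i^t$, and \textit{bad} if $A(x^t)>x_i^t$. A \textit{run of length $T$} consists of points $x^0,\dots,x^T$ and of an option $L_i^t$ for each unit and time, called its \textit{leader}, with the following properties.
\begin{itemize}
\item[(R1)] The point $x^t$ is the unique solution of the system $x_i=L_i^t(x)$, where $i$ ranges over the units.
\item[(R2)] For $t<T$, the option $L_i^{t+1}$ is good at time $t$. Every option of higher rank, except possibly $L_i^t$, is bad at time $t$.
\item[(R3)] Suppose that $0<t<T$ and that $L_i^{t+1}$ has lower rank than $L_i^t$. Then all options ranked strictly between them are bad at time $t-1$. Moreover, $L_i^{t+1}$ is the default or is good at time $t-1$.
\end{itemize}

\begin{thm}\label{real}
Suppose that a ranked system with $k$ units and $a$ free options has a run of length $T$. Then there is a weighted PRO instance with $k+a+3$ nodes on which PRI, from a suitable initial policy, takes at least $T$ iterations. Each unit is a node, with one outgoing free edge per free option in its list, and there are no other free edges.
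\end{thm}

\begin{proof}
We first build the graph, and then we follow PRI on it.

\stage{The graph}
Let $\eta\in(0,1)$ be a small rational number, and let $V$ be an integer that is large in terms of $\eta$. The nodes are the units, one \textit{head} for each free option, the target $v$ and two nodes $\omega,\omega'$. The target has a fixed edge of weight $1$ to every other node. The node $\omega$ has fixed edges to $v$ and $\omega'$, of weights $1$ and $V-\frac12$. The only edge leaving $\omega'$ is fixed and goes to $\omega$. Thus $\p_\omega=2V$.

For an option $A(x)=\sum_j\lambda_jx_j+c$, put
\[
A^\eta(x)=(1-\eta)\sum_j\lambda_jx_j+c,\qquad \ell=1-(1-\eta)\sum_j\lambda_j\ge\eta,\qquad p=\frac{\ell V+c-\kappa}{2V},
\]
where $\kappa=1$ if $A$ is a default and $\kappa=2$ if $A$ is free. For $V$ large, $0<p<\ell$. We represent $A$ by fixed edges of total weight $1$: weight $(1-\eta)\lambda_j$ to each unit $j$ with $\lambda_j>0$, weight $p$ to $\omega$ and weight $\ell-p$ to $v$. These edges leave the head of $A$ if $A$ is free, and they leave unit $i$ if $A$ is the default of $i$. Finally, if $A$ has rank $r\ge1$ in the list of $i$, we add a free edge of weight $\eta^{-r}$ from $i$ to the head of $A$.

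The fixed edges form a strongly connected graph, so all policies are proper. Write $\p_i=V+x_i$ for the units. Equation \eqref{eval} at the head of $A$ gives it the value $V+A^\eta(x)-1$. Hence the free edge from $i$ to this head has gain $x_i-A^\eta(x)$. Equation \eqref{eval} at unit $i$ becomes
\begin{equation}\label{units}
\sum_{r\text{ active}}\eta^{-r}\bigl(x_i-A_r^\eta(x)\bigr)=0,
\end{equation}
where the default always counts as active. Note that $V$ does not appear in \eqref{units}.

\stage{The iterations}
Say that a policy \textit{fits time $t$} if the active option of highest rank at each unit $i$ is $L_i^t$. For such a policy, divide each equation \eqref{units} by the weight of its leader. As $\eta\to0$, the system tends to the non-singular system of (R1), so its solution tends to $x^t$. There are finitely many policies and times. We may therefore take $\eta$ so small that, under every policy that fits any time $t$, the options that are good at time $t$ have positive gain and the bad ones have negative gain.

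Let $\mu_0$ activate $L_i^0$ at each unit, together with $L_i^1$ if it has lower rank, and no other free option. We show by induction that $\mu_t$ fits time $t$. By (R2), $L_i^{t+1}$ is active in $\mu_{t+1}$, and the only option of higher rank that could be active is $L_i^t$.

Suppose then that $L_i^t$ has higher rank than $L_i^{t+1}$. The active option of second highest rank in $\mu_t$ is $L_i^{t+1}$: this holds by the choice of $\mu_0$ if $t=0$, and by (R3) otherwise. Its gain tends to a positive limit as $\eta\to0$. The options of lower rank have bounded gains, and their weights are smaller by a factor of at least $1/\eta$. So, for $\eta$ small, the terms of \eqref{units} other than that of $L_i^t$ have a positive sum. The gain of $L_i^t$ is thus negative and PRI deactivates it. This completes the induction.

By (R1) and (R2), $x^{t+1}\ne x^t$ for $t<T$. For $\eta$ small, this gives $\p^{\mu_{t+1}}\ne\p^{\mu_t}$. Since $\p^{\mu_{t+1}}\le\p^{\mu_t}$, the policy $\mu_t$ is not optimal.
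\end{proof}

\section{A counter with one node per digit}

In this section, we build a counter with $R$ blocks of $b$ digits in base $m$. Each digit is stored in one unit, and the number of shared nodes does not depend on $b$.

\begin{thm}\label{counter}
Let $m\ge2$, $R\ge2$ and $b\ge1$ be integers. There is a weighted PRO instance with at most
\[
(R+1)(b+1)+12R^3m+36R^4+3
\]
nodes and at most $6R^2m$ free edges leaving each node, on which PRI takes at least $m^{bR}$ iterations from a suitable initial policy.
\end{thm}

The idea is as follows. The blocks occupy $R$ of $R+1$ registers. At each stage, one block is copied into the spare register and updated on the way. A periodic clock brings the shared options into play at the right times. The clock needs options that stay accurate although all values keep decreasing, and it obtains them by reading the counter, which decreases in proportion to time.

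\begin{proof}
We describe a countdown, turn it into a sequence of points, and give lists for which this sequence is a run. Throughout, we put
\[
N=m^{bR}-1,\qquad M=(b+1)m,\qquad \alpha=\frac{m}{m+1},\qquad P=4R(R+1),\qquad H=mP.
\]

\stage{The countdown}
Write the integers $0,\dots,N$ with $bR$ digits in base $m$, position $0$ being the least significant. For $\sigma=qR+w$ with $0\le q\le N$ and $0\le w<R$, we define the \textit{word} $(d_{\sigma,0},\dots,d_{\sigma,b})$. For $l<b$, $d_{\sigma,l}$ is the digit of $N-q$ in position $bw+l$. The last entry $d_{\sigma,b}$ is a flag. It is $0$ if $w=R-1$ or if the $b(w+1)$ lowest digits of $N-q$ all equal $m-1$, and it is $1$ otherwise.

Let $q\ge1$. Then $d_{\sigma-1,b}=0$ exactly when the $bw$ lowest digits of $N-q+1$ are all zero, a condition that holds trivially for $w=0$. In other words, this flag tells whether a borrow enters block $w$. For $0\le l\le b$, put
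\begin{equation}\label{theta}
\theta_{\sigma,l}=d_{\sigma-R,l}+\frac1M\Bigl((b+1-l)\,d_{\sigma-1,b}+\sum_{j<l}d_{\sigma-R,j}\Bigr).
\end{equation}
We call the $2m$ numbers $p\pm\frac1{2M}$, for $p=0,\dots,m-1$, the \textit{thresholds}.

\claim{1} \textit{We have $0\le\theta_{\sigma,l}<m$, and $\theta_{\sigma,l}$ is not a threshold. If $\tau$ is the largest threshold below it, then $d_{\sigma,l}=\chi(\tau)$, for a table $\chi$ with values in $\{0,\dots,m-1\}$ that depends only on $w$ and on whether $l=b$.}
The expression in parentheses in \eqref{theta} is an integer between $0$ and $(b+1)(m-1)<M$. This gives the first assertion. The expression vanishes exactly when the $bw+l$ lowest digits of $N-q+1$ are zero. With $p=d_{\sigma-R,l}$, we have $\tau=p-\frac1{2M}$ in that case and $\tau=p+\frac1{2M}$ otherwise. For $l<b$, the table returns $(p-1)\bmod m$ in the first case and $p$ in the second. For $l=b$, it returns $0$ in the first case and $1$ in the second, except that it always returns $0$ when $w=R-1$.

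\claim{2} \textit{For $\sigma=qR+w$ with $q\ge1$, we have}
\begin{equation}\label{sum}
\sum_{j=\sigma-R}^{\sigma-1}\ \sum_{l<b}m^{b(j\bmod R)+l}\,d_{j,l}\;+\;m^{bw}\,d_{\sigma-1,b}\;=\;N-q+m^{bw}.
\end{equation}
Indeed, the double sum is the number whose $bw$ lowest digits are those of $N-q$ and whose other digits are those of $N-q+1$. It equals $N-q+m^{bw}$ if $d_{\sigma-1,b}=0$, and $N-q$ otherwise.

\stage{The trajectory}
\textit{Stage} $\sigma$ consists of the times $4\sigma+1,\dots,4\sigma+4$. We shift the origin of time so that the run covers the stages $R\le\sigma<R(N+1)$. Its length is $4RN-1\ge m^{bR}$. We specify each unit through its \textit{height} $x_i^t+t$, and we define the height of an option as $A(x^t)+t$. A unit of constant height thus decreases by $1$ at each step.

There are $P$ \textit{clock units} $y_s$, with $s$ taken modulo $P$. For every integer $s$, put $h_s=-H\lfloor s/P\rfloor$. With a number $\eps\in(0,1)$ fixed below, the heights of $y_s$ are
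\begin{equation}\label{clock}
\begin{array}{c|cccc}
\text{time}&s&s+1,\dots,s+P-3&s+P-2&s+P-1\\\hline
\text{height}&h_s-\eps&h_s&h_s-1&h_s-2.
\end{array}
\end{equation}

The other units are the \textit{cells} $z_{r,l}$, with $r$ taken modulo $R+1$ and $0\le l\le b$. The cells with the same $r$ form a \textit{register}. Put $\beta_\sigma=-4m\sigma$ and $\sigma'=\sigma+R+1$, so that $\beta_{\sigma'}\le\beta_\sigma-12m$. The heights of $z_{\sigma,l}$ are
\begin{equation}\label{cell}
\begin{array}{c|cccc}
\text{time}&4\sigma+3&4\sigma+4,\dots,4\sigma'&4\sigma'+1&4\sigma'+2\\\hline
\text{height}&\beta_\sigma+2m+\alpha\theta_{\sigma,l}&\beta_\sigma+d_{\sigma,l}&\beta_{\sigma'}+4m+1&\beta_{\sigma'}+4m.
\end{array}
\end{equation}
We call these times the \textit{epoch} $\sigma$ of the cell. We only use the entries of \eqref{cell} that fall within the run, and these are all defined. During stage $\sigma$ and at the time just before it, the registers other than register $\sigma$ have constant heights and hold the words $\sigma-R,\dots,\sigma-1$. In particular, register $\sigma+1$ holds word $\sigma-R$ and register $\sigma-1$ holds word $\sigma-1$.

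\stage{The defaults}
We denote the variable of a unit by the name of the unit. The default of the cell $z_{r,l}$ is
\[
\alpha\Bigl[z_{r+1,l}+\frac1M\Bigl((b+1-l)\,z_{r-1,b}+\sum_{j<l}z_{r+1,j}\Bigr)\Bigr]+c_l .
\]
Its coefficients sum to $\alpha(1+1/m)=1$. During a stage $\sigma\equiv r\pmod{R+1}$, its height is therefore $\beta_\sigma+\alpha\theta_{\sigma,l}$ plus a constant independent of $\sigma$. We choose $c_l$ so that this constant is $2m$.

We now define the default of $y_{t-1}$, for a time $t$ in stage $\sigma=qR+w$. In the left-hand side of \eqref{sum}, replace each $d_{j,l}$ by the variable $z_{j,l}$. This gives a linear form $Z_t$ with non-negative coefficients, which depends only on $t$ modulo $P$. Let $\Pi_t$ be the sum of its coefficients. By Claim 2,
\[
Z_t(x^t)=-q+\Pi_t(\beta_\sigma-t)+(\text{a constant that depends only on }w).
\]
When $t$ increases by $P$, this value decreases by $R+1+\Pi_t(H+P)$, while the value of $y_{t-1}$ at time $t$ decreases by $H+P$. We take as default of $y_{t-1}$ the option
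\[
\gamma_tZ_t+c'_t,\qquad\text{where}\quad\gamma_t=\frac{H+P}{R+1+\Pi_t(H+P)} .
\]
One constant $c'_t$ per residue modulo $P$ then makes this option equal to $y_{t-1}$ at time $t$, for all times $t$ of the run. Its coefficients sum to $1-E_t$ for some $E_t\in(0,1)$ that does not depend on $\eps$. We fix $\eps=\frac12\min_tE_t$.

Between times $t-1$ and $t$, the cells that occur in $Z_t$ decrease by $1$. So this default decreases by $1-E_t$, whereas $y_{t-1}$ decreases by $1-\eps>1-E_t$. Hence
\begin{equation}\label{good}
\text{the default of $y_{t-1}$ is good at time $t-1$.}
\end{equation}

\stage{The free options}
For an integer $a$ and a rational $h$, let $\rung{a}{h}$ be the option $y_a+h-h_a$. We say that it \textit{arrives} at time $a$ with \textit{level} $h$. Its heights are given by \eqref{clock}, with $a$ and $h$ in place of $s$ and $h_s$.

We also need options that move. Suppose that $0<h'-h<3m$. Let $\rung{a}{h'\to h}$ be the option
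\[
(1-\lambda)\,y_a+\lambda\,y_{a+1}+c,\qquad\text{where}\quad\lambda=\frac{h'-h+\eps}{H-2+2\eps}\in(0,1),
\]
and where $c$ gives it height $h'$ at time $a$. Between times $a$ and $a+1$, the height of $y_a$ rises by $\eps$ and that of $y_{a+1}$ falls by $H-2+\eps$. So this option has height $h$ at time $a+1$. Again, we say that it arrives at time $a$ with level $h$.

In both cases, adding $P$ to the arrival time and subtracting $H$ from the heights gives the same option. Moreover, \eqref{clock} shows that
\begin{equation}\label{stay}
\text{an option that arrives at time $a$ with level $h$ has height at least $h-2$ on $[a,a+P)$.}
\end{equation}

The list of the clock unit $y_s$, by increasing rank and with $e=s+P-3$, is
\[
\text{default},\quad D_3,\quad\rung{s+1}{h_s},\ \dots,\ \rung{e-1}{h_s},\quad D_2,\quad D_1,
\]
where $D_1=\rung{e}{h_s-1}$, $D_2=\rung{e}{h_s-2}$ and $D_3=\rung{e}{h_s-H-\eps}$.

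To each epoch $\sigma$ of a cell, we associate the following options, again by increasing rank.
\begin{enumerate}
\item The \textit{readers} $\rung{4\sigma+3}{\beta_\sigma+2m+\alpha\tau\to\beta_\sigma+\chi(\tau)}$, ordered by increasing threshold $\tau$. Here $\chi$ is the table of Claim 1 for this cell and for $w=\sigma\bmod R$. The two heights differ by a number between $m$ and $3m$.
\item The \textit{holders} $\rung{u}{\beta_\sigma+p}$ for $4\sigma+4\le u<4\sigma'$ and $p=0,\dots,m-1$, ordered by $u$ and then by $p$.
\item The options $C_2=\rung{4\sigma'}{\beta_{\sigma'}+4m}$ and then $C_1=\rung{4\sigma'}{\beta_{\sigma'}+4m+1}$.
\end{enumerate}
These groups are defined for all integers $\sigma$, and epochs $\sigma$ and $\sigma+R(R+1)$ have the same group. So a cell has $R$ groups. Its list consists of its default followed by these groups, in any order.

\stage{Checking the run}
We name the leaders and verify (R2) and (R3) for each kind of unit. We then verify (R1).

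\claim{3} \textit{The clock units satisfy (R2) and (R3).}
The leader of $y_s$ is its default at time $s+1$. It is $\rung{u}{h_s}$ at time $u+1$ for $s+1\le u<e$, and it is $D_1,D_2,D_3$ at times $e+1,e+2,e+3$. As $e+3=s+P$, this covers one period.
\begin{itemize}
\item \textit{Times $u=s+1,\dots,e-1$.} The unit has height $h_s$ and the next leader has height $h_s-\eps$. The options of higher rank have not yet arrived in this period. By \eqref{stay}, applied to their previous arrival, their heights are at least $h_s+H-4>h_s$. The rank of the leader increases.
\item \textit{Time $e$.} Both $D_1$ and $D_2$ are good, and $D_1$ has the highest rank.
\item \textit{Time $e+1$.} The unit has height $h_s-1$, so $D_2$ and $D_3$ are good. The options $\rung{u}{h_s}$ have height $h_s$ and are bad. Condition (R3) holds because $D_2$ is adjacent to $D_1$ in the list and was good at time $e$.
\item \textit{Time $e+2$.} The unit has height $h_s-2$, so $D_3$ is good. The options $D_1$ and $\rung{u}{h_s}$ have height at least $h_s-1$ and are bad. Condition (R3) follows from the signs at time $e+1$.
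\item \textit{Time $e+3$.} The unit has height $h_s-H-\eps$. All free options other than $D_3$ have height at least $h_s-2$ and are bad. The default is good by \eqref{good}. It is adjacent to $D_3$, which gives (R3).
\end{itemize}

\claim{4} \textit{The cells satisfy (R2) and (R3).}
Consider the cell $z_{\sigma,l}$ at a time of epoch $\sigma$. Its height is less than $\beta_\sigma+3m$. A free option whose latest arrival was in an earlier epoch had level at least $\beta_\sigma+4m$ at that arrival. By \eqref{stay} and $m\ge2$, it is bad. So we only need to examine the options of epoch $\sigma$ that have already arrived, and the default.
\begin{itemize}
\item \textit{Time $4\sigma+3$.} The leader is the default, and only the readers have arrived. A reader is good if $\tau<\theta_{\sigma,l}$ and bad otherwise. The next leader is the good reader of highest rank. By Claim 1, its level is $\beta_\sigma+d_{\sigma,l}$.
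\item \textit{Times $u=4\sigma+4,\dots,4\sigma'-1$.} Among the options that have arrived, the holders $\rung{u}{\beta_\sigma+p}$ have the highest ranks. Their heights are $\beta_\sigma+p-\eps$. The one with $p=d_{\sigma,l}$ is good and is the next leader, and those with larger $p$ are bad. The rank of the leader increases.
\item \textit{Time $4\sigma'$.} The options $C_1$ and $C_2$ arrive and are good. The next leader is $C_1$.
\item \textit{Time $4\sigma'+1$.} The next leader is $C_2$, which is good. It is adjacent to $C_1$ and was good at time $4\sigma'$, which gives (R3). By \eqref{stay}, the readers and holders have height at least $\beta_\sigma-2$, so they are bad.
\item \textit{Time $4\sigma'+2$.} The readers and holders are still bad, and so is $C_1$. The next leader is the default. It is good, since its height is $\beta_{\sigma'}+2m+\alpha\theta_{\sigma',l}<\beta_{\sigma'}+4m$. All free options other than $C_1$ and $C_2$ were bad at time $4\sigma'+1$, which gives (R3).
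\end{itemize}

\claim{5} \textit{Condition (R1) holds.}
By construction, each leader named above has the height prescribed for its unit in \eqref{clock} or \eqref{cell}. So $x^t$ solves the system, and it remains to prove uniqueness. At time $t$, the leader of $y_{t-1}$ is its default, whose coefficients sum to less than $1$. The leaders of $y_t$ and $y_{t+1}$ involve $y_{t-3}$ and $y_{t-2}$ respectively. Those of all other clock units involve $y_{t-1}$. The leader of a cell involves clock units, or cells whose leaders involve clock units. The coefficients of the leaders thus form a substochastic matrix in which every row leads to a row of sum less than $1$. Its spectral radius is less than $1$, and the solution is unique.

\stage{The size}
There are $(R+1)(b+1)$ cells, each with $R(2m+4Rm+2)\le6R^2m$ free options. The cells of a register share their free options, except that the flag has its own readers. The cells therefore use at most $(R+1)R(4m+4Rm+2)\le12R^3m$ free options altogether. There are $P\le6R^2$ clock units with $P-1$ free options each, which accounts for at most $P^2\le36R^4$ nodes. Theorem \ref{real} now gives the instance.
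\end{proof}

\section{The worst case}

We now take $R$ large enough for the spare register to be negligible, and $m$ as large as the number of free edges allows. Logarithms are in base $2$.

\begin{thm}\label{main}
There are constants $C$ and $\rho_0$ such that, whenever $\rho=f/n$ satisfies $\rho_0\le\rho\le n$,
\[
\Bigl(\frac{\rho}{(\log\rho)^C}\Bigr)^n\ \le\ I(n,f)\ \le\ (1+2\rho)^n .
\]
In particular, the worst-case number of iterations of PRI on weighted PRO instances with at most $n$ nodes is $(n!)^{1+o(1)}$.
\end{thm}

\begin{proof}
The upper bound follows from Theorem \ref{upper}, because $(1+2f/n)^n$ increases with both $n$ and $f$.

For the lower bound, let $R=\lfloor\log\rho\rfloor$ and $m=\lfloor\rho/R^4\rfloor$. Let $b$ be the largest integer with $(R+1)(b+1)\le(1-13/R)\,n$. If $\rho_0$ is large enough, Theorem \ref{counter} applies. Since $\rho\le n$, we then also have
\[
12R^3m+36R^4+3\le13n/R .
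\]
So the instance has at most $n$ nodes and at most $6R^2mn\le f$ free edges. Furthermore, $bR=n(1-O(1/R))$ and $\log m=\log\rho-O(\log R)$. Therefore
\[
\log I(n,f)\ \ge\ bR\log m\ \ge\ n\bigl(\log\rho-O(\log\log\rho)\bigr).
\]
For the last statement, take $f=n^2$ and recall that $\log n!=n\log n-O(n)$.
\end{proof}

\textbf{Remarks.}
\begin{enumerate}
\item The reduction in \cite[Theorem 1]{HDJ11} replaces independent choices by exclusive ones at the price of one new node per free edge. Theorems \ref{upper} and \ref{main} limit how far this can be improved. A reduction after which PI takes at least as many iterations as PRI did must use at least $(\frac12-o(1))\,n\log n$ nodes on some instances.
\item With $m=R=2$ and $b\to\infty$, Theorem \ref{counter} gives weighted instances with $O(f)$ nodes and $2^{\Omega(f)}$ iterations. On weighted graphs, the bound $O(2^f/f)$ is thus tight up to a constant factor in the exponent.
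\item The weights $\eta^{-r}$ are what allows many cells to rest on different values while sharing the same heads. Simulating them with a separate unweighted gadget for each free edge would lose the bound on the number of nodes. We do not know whether PRI can take $2^{\omega(n)}$ iterations on unweighted graphs with $n$ nodes.
\end{enumerate}

\end{document}
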